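# Tight Memory–Sample Limits of Learning Single-Index Models under Spiked Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance spike aligned with the target makes a single-index model easier to learn. For whitened alignment $d^{-r}$ with $r<1/4$ and generative exponent $k\ge3$, Waber, Mousavi-Hosseini and Erdogdu proved a statistical query lower bound of $d^{2rk}$ samples and gave an algorithm using $\tilde O(d^{1+2r(k-2)})$. They left the gap open. We close it for one-pass algorithms with nearly linear memory: $\tilde\Omega(d^{1+2r(k-2)})$ samples are necessary. The bound is unconditional and allows unlimited running time. It holds for every fixed locally bounded link and every fixed positive noise level. More generally, for a polynomial range of memory sizes $M$, improving on the spike with $n$ samples requires $nM=\tilde\Omega(d^{2+2r(k-2)})$, and this tradeoff is attained up to nearly linear memory. These bounds lie polynomially above the sample size at which the signal becomes detectable.

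## 1. Introduction

We study the spiked single-index model (SIM) of [15, 22]. A sample is a pair $(x,y)$ with

$$y=f^\star\Big(\frac{\langle u^\star,x\rangle}{\|\Sigma^{1/2}u^\star\|}\Big)+\xi,\qquad x\sim\mathcal N(0,\Sigma),\qquad \xi\sim\mathcal N(0,\sigma^2),\tag{1.1}$$

where $u^\star,\theta\in\mathbb S^{d-1}$ and

$$\Sigma=\frac{I_d+\kappa\theta\theta^\top}{1+\kappa},\qquad \kappa\asymp d^{r_2},\qquad\langle u^\star,\theta\rangle\asymp d^{-r_1},\qquad r_1\in[0,\tfrac12],\quad r_2\in[0,1].\tag{1.2}$$

Put $r=\max\{r_1-r_2/2,0\}$ and $\bar r=\min\{r,1/4\}$, and let $k\ge3$ be the generative exponent.

Waber, Mousavi-Hosseini and Erdogdu [22] showed that statistical query (SQ) learners need $\tilde\Omega(d^{2\bar rk})$ samples. For $r\le1/4$, they also showed that tensor power iteration started at $\theta$ succeeds with $\tilde O(d^{1+2r(k-2)})$ samples. Whenever $r<1/4$, the two bounds differ by the factor $d^{1-4r}$. The authors suggested that this reflects a difference between testing and estimation, and asked for the gap to be closed. They also pointed out that neither tensor power iteration nor online SGD is formally an SQ algorithm.

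Both algorithms read each sample once and store $O(d)$ numbers. We determine the sample complexity of the whole class of algorithms with these two properties.

### 1.1. Contributions

- **A lower bound that meets the algorithms.** For every $r>0$, one-pass learners with $\tilde O(d)$ bits of memory need $\tilde\Omega(d^{1+2\bar r(k-2)})$ samples (Theorem 4). This applies both to estimating the direction and to predicting better than a constant. For example, when $k=3$ and $r=1/8$, the SQ bound of [22] is $d^{3/4}$ and the information-theoretic bound is $d$. Ours is $d^{5/4}$, which is the rate of the algorithm.

- **A tight memory–sample tradeoff.** For $d^{1-2\bar r+\delta}\le M\le\tilde O(d)$, the number of samples needed to reach a squared overlap above $Cd^{-2\bar r}\log d$ with $M$ bits is $\tilde\Theta(d^{2+2\bar r(k-2)}/M)$ (Corollary 6). The lower bound also holds for a range of polynomially superlinear memory sizes.

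- **An estimation/testing gap.** Detecting the signal takes $O(d^{2rk})$ samples and $O(\log d)$ bits. For $0<r<1/4$ and nearly linear memory, estimation is therefore harder than testing by at least $d^{1-4r}$, up to logarithms. This confirms the explanation proposed in [22] for this class.

Memory-bounded learners and SQ learners are different classes. Our theorem does not imply an SQ lower bound.

## 2. Related work

Ben Arous, Gheissari and Jagannath [3] related the sample complexity of online SGD to the information exponent. Damian et al. [5] introduced the generative exponent and the Hermite expansion of the likelihood ratio that we use. They obtained the isotropic rate $d^{k/2}$, with SQ and low-degree lower bounds; see also [13]. Spiked inputs were studied in [1, 15], and [22] is the closest work to ours. The computational lower bounds of [5, 13, 22] all pass through testing. For tensor PCA, SQ estimation is known to be harder than SQ testing [6]. Barzilai and Shamir [2] explain why SQ bounds need not describe SGD, and prove lower bounds specific to SGD.

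Dudeja and Hsu [7] showed that the product of samples, passes and memory for order-$k$ tensor PCA must be at least about $d^{\lceil(k+1)/2\rceil}$. Their result extends to non-Gaussian component analysis and some generalized linear models when the signal-to-noise ratio is small enough as a function of $d$. Recent streaming lower bounds cover the detection of planted structures [8] and problems such as Gaussian mixtures [14], the latter at much larger memory than we treat. To our knowledge, these works do not consider a target correlated with a known direction.

Our proof follows the strategy of Raz [16] and Garg, Raz and Tal [10]. One truncates the posterior, bounds a high moment of its correlation with a test function, and takes a union bound over memory states. This strategy was adapted to noisy labels in [9] and to Gaussian regression in [18]. We add two ingredients. We truncate against a convex family of product densities, using a minimax step of the kind found in dense model theorems [17]. We then scan the stream backwards and move influential samples into the test function.

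## 3. Preliminaries

### 3.1. One-pass learners

**Definition 1.** An *$M$-bit one-pass learner* has states $S_t\in\{0,1\}^M$, with $S_0$ fixed and $S_t=F_t(S_{t-1},x_t,y_t)$. After $n$ samples it outputs a unit vector $\hat u$ and a square-integrable predictor $\hat f$, both functions of $S_n$. The update and output maps are arbitrary measurable maps. They may depend on $\Sigma$, $\theta$, $f^\star$, $\sigma$, $\langle u^\star,\theta\rangle$, and on an independent random seed that is not charged to memory.

**Example 2.** Online SGD on any model with $\tilde O(d)$ parameters, stored to $\mathrm{polylog}(d)$ bits each, is a one-pass learner with $M=\tilde O(d)$. This remains true with any loss, label transformation, minibatch size, momentum or step-size schedule. Tensor power iteration on fresh batches is another example.

### 3.2. Whitening and the likelihood ratio

As in [22, Lemma 2], set $z=\Sigma^{-1/2}x$ and $u=\Sigma^{1/2}u^\star/\|\Sigma^{1/2}u^\star\|$. This costs the learner no memory. Then $z\sim\gamma_d$ is standard Gaussian and $y=f_u(z)+\xi$, where $f_u=f^\star(\langle u,\cdot\rangle)$. The alignment becomes

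$$m:=\langle u,\theta\rangle=\frac{\sqrt{1+\kappa}\,\langle u^\star,\theta\rangle}{\sqrt{1+\kappa\langle u^\star,\theta\rangle^2}}\asymp d^{-r}.$$

Let $\pi$ be the uniform distribution on $\{u\in\mathbb S^{d-1}:\langle u,\theta\rangle=m\}$.

Let $\varphi_\sigma$ be the density of $\xi$, let $h_j$ be the normalized Hermite polynomials, and write $\gamma=\gamma_1$. Define

$$\ell(w,y)=\frac{\varphi_\sigma(y-f^\star(w))}{\int\varphi_\sigma(y-f^\star)\,d\gamma},\qquad\zeta_j(y)=\int h_j(w)\,\ell(w,y)\,d\gamma(w).$$

A sample $X=(z,y)$ has density $\ell_u(X)=\ell(\langle u,z\rangle,y)$ with respect to the null law $\mathbb P_0=\gamma_d\otimes P_y$. The *generative exponent* $k$ is the least $j\ge1$ for which the continuous function $\zeta_j$ is not identically zero. Smooth links of every generative exponent exist [5].

Throughout, $\sigma>0$ and the locally bounded link $f^\star$ are fixed, and $3\le k<\infty$.

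**Lemma 3** (Boundedness of the link)**.** *Let $F=\sup_{[-1,1]}|f^\star|$. Then $|f^\star|\le F$ almost everywhere.*

**Proof.** Let $W\sim\gamma$ and consider the signed measure $E\mapsto\mathbb E[(W^2-1)\mathbf 1\{f^\star(W)\in E\}]$. Its convolution with $\varphi_\sigma$ vanishes because $\zeta_2\equiv0$. Taking Fourier transforms shows that the measure is zero. On the event $|f^\star(W)|>F$ we have $W^2-1>0$, so this event is null. □

We may therefore assume $|f^\star|\le F$ everywhere.

## 4. Main Results: Memory–Sample Bounds for the Spiked SIM

### 4.1. Lower bound

**Theorem 4** (One-pass lower bound)**.** *Fix $r\in(0,1/2]$ and $\delta>0$. There are constants $c,C>0$ such that the following holds for all large $d$. Suppose that*

$$d^{1-2\bar r+\delta}\le M\le d^{1+\frac{2\bar r(k-2)}{3k}-\delta}\qquad\text{and}\qquad n\le\frac{c\,d^{2+2\bar r(k-2)}}{M\log^kd}.$$

*Then every $M$-bit one-pass learner using $n$ samples satisfies*

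$$\langle\hat u,u\rangle^2\le Cd^{-2\bar r}\log d\qquad\text{and}\qquad\|\hat f-f_u\|_{L^2(\gamma_d)}^2\ge\mathrm{Var}_\gamma(f^\star)-C(d^{-2\bar r}\log d)^k$$

*with probability at least $1-1/d$ over $u\sim\pi$, the samples and the seed.*

**Remark.** For $r\le1/4$, the learner does no better than outputting $\theta$, up to a logarithm. We omit $r=0$, where [22] already gives the answer information-theoretically.

**Remark.** [Testing is easier] The statistic $\mathrm{sign}(\zeta_k(y))\,h_k(\langle\theta,z\rangle)$ has mean $m^k\,\mathbb E|\zeta_k(y)|$ under the model and mean zero under $\mathbb P_0$. Its second moment is at most one under both. A single counter therefore distinguishes the two laws from $O(d^{2rk})$ samples. No reduction from this testing problem can prove Theorem 4 when $r<1/4$ and $M=\tilde O(d)$.

**Remark.** [Memory range] Some upper limit on $M$ is necessary, since $O(d)$ samples suffice without any restriction [5]. At the lower end, a union bound over the $2^M$ outputs gives $\langle\hat u,u\rangle^2\lesssim m^2+(M+\log d)/d$ with high probability, for any $n$. So $M\le d^{1-2\bar r}$ bits are too few to describe an improvement.

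**Remark.** [Idea of the proof] We show that the likelihood ratio of the state, as a function of $u$, is essentially dominated by $e^R$ times a mixture of products $\prod_ig_i(\langle u,z_i\rangle)$. Here $R\asymp d^{1-2\bar r}$ and the $z_i$ are nearly orthogonal. The factor $e^R$ leaves room for the learner to detect the signal and to acquire polynomially many bits about $u$. It still keeps the posterior spread out.

If domination fails, some test function witnesses the failure. Samples that barely increase its integral are handled by a moment bound. The remaining samples are rare, but too frequent for a union bound over $2^M$ states. We replace each of them by a slightly *less noisy* copy inside the test function. This gains a definite factor each time, which limits their number.

### 4.2. Upper bound

**Theorem 5** (One-pass upper bound)**.** *Fix $r\in(0,1/2]$, and let $p$ be an integer with $25(dm^2+\sqrt d)\le p\le d$. There is a one-pass learner with $O(p\log d)$ bits that uses $\tilde O(d^{2+2\bar r(k-2)}/p)$ samples and achieves $\langle\hat u,u\rangle^2\ge(1-o(1))\,p/d$ with probability $1-o(1)$, for every $u$ in the support of $\pi$.*

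The learner combines tensor power iteration and the partial trace [5, 11] with the initialization of [22]. Our only additions are the restriction to a random subspace and the accounting of memory. Taking $p\asymp\min\{d,M/\log d\}$ and applying Theorem 4 gives the following.

**Corollary 6** (Optimal sample complexity)**.** *Fix $r\in(0,1/2]$ and $\delta>0$, and let $C$ be a large constant.*

1. *If $Cd\log d\le M\le d\,\mathrm{polylog}(d)$, then reaching constant overlap and reaching overlap $1-o(1)$ both have one-pass sample complexity*
$$\tilde\Theta\big(d^{1+2r(k-2)}\big)\quad\text{for }r\le\tfrac14,\qquad\qquad\tilde\Theta\big(d^{k/2}\big)\quad\text{for }r\ge\tfrac14.$$
2. *If $d^{1-2\bar r+\delta}\le M\le d\,\mathrm{polylog}(d)$, then reaching $\langle\hat u,u\rangle^2>Cd^{-2\bar r}\log d$ has one-pass sample complexity $\tilde\Theta(d^{2+2\bar r(k-2)}/M)$.*

## 5. Conclusion

Our results have two consequences for learning from a stream with nearly linear memory.

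1. *Starting at the spike is optimal.* For $0<r\le1/4$, no other use of the covariance improves the exponent $1+2r(k-2)$ of [22]. For $r\ge1/4$, the spike does not change the exponent.

2. *Detection does not determine the cost of learning.* For $0<r<1/4$, there is a polynomial range of sample sizes in which the learner can detect the signal but cannot predict appreciably better than a constant.

**Future directions.** The proof needs a single pass and positive label noise. For polynomially superlinear memory, we do not know whether the factor $1/M$ in Theorem 4 is tight.

## References

[1] J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, and D. Wu. Learning in the presence of low-dimensional structure: A spiked random matrix perspective. *NeurIPS*, 2023.

[2] D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.

[3] G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22, 2021.

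[4] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[5] A. Damian, L. Pillaud-Vivien, J. D. Lee, and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

[6] R. Dudeja and D. Hsu. Statistical query lower bounds for tensor PCA. *JMLR*, 22, 2021.

[7] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

[8] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[9] S. Garg, P. K. Kothari, P. Liu, and R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320, 2021.

[10] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

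[11] S. B. Hopkins, T. Schramm, J. Shi, and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.

[12] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[13] N. Joshi, H. Koubbi, T. Misiakiewicz, and N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887, 2025.

[14] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[15] A. Mousavi-Hosseini, D. Wu, T. Suzuki, and M. A. Erdogdu. Gradient-based feature learning under structured data. *NeurIPS*, 2023.

[16] R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

[17] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[18] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

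[19] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] M. J. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.

[22] J. Waber, A. Mousavi-Hosseini, and M. A. Erdogdu. Fundamental limits of learning single-index models under structured data. *ICML Workshop on High-dimensional Learning Dynamics*, 2025.

**Notations.** Constants $c,C,C_i$ may depend on $f^\star,\sigma,r,\delta$ and on the constants in $m\asymp d^{-r}$. The dimension $d$ is always large enough. For matrices, $\|\cdot\|$ is the operator norm. We write

$$L=\log d,\qquad q=m^2+d^{-1/2}\asymp d^{-2\bar r},\qquad R=dq\ge\sqrt d.$$

We use three standard facts.

- **(F1)** A polynomial $H$ of degree $j$ in Gaussian variables satisfies $\|H\|_p\le(p-1)^{j/2}\|H\|_2$ for $p\ge2$ [12].
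- **(F2)** For $a\le b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+x$ of $\sqrt b$, with probability at least $1-2e^{-x^2/2}$ [4, 21].
- **(F3)** If $W$ is centered and $\mathbb Ee^{W^2/v}\le e^2$, then $\mathbb Ee^{tW}\le e^{Cvt^2}$ for all $t$, where $C$ is absolute [20].

## Appendix A. Proof of the Lower Bound

### A.1. Setup

It suffices to prove Theorem 4 for each value of the seed, so the learner is deterministic. The hypothesis on $n$ reads

$$n\le c\,d^2q^{2-k}/(ML^k).\tag{A.1}$$

In particular $n\le d^k$. Decreasing $\delta$ only widens the range of $M$, so we assume $\delta\le2\bar r(k-2)/(3k)$.

Let $Y=F+\sigma\sqrt{2(k+2)L}$, and *redefine* $\ell(w,y)=1$ for $|y|>Y$. Each $\ell_u$ remains a density with respect to $\mathbb P_0$. The law of the stream changes by at most $n\,\mathbb P(|y|>Y)\le2d^{-2}$ in total variation. We work with this modified model, in which $\zeta_1,\dots,\zeta_{k-1}$ still vanish.

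Since $|\log\ell(w,y)|\le(4F|y|+F^2)/(2\sigma^2)$, there is $\varepsilon=d^{-o(1)}$ with $\varepsilon\le1/2$ such that

$$\varepsilon\le\ell\le1/\varepsilon,\qquad\mathbb E_0\,\ell_u^2\le C.\tag{A.2}$$

Set

$$K=\frac{12M}R,\qquad\eta=d^{-\delta/2}\min\Big\{1,\frac dM\Big\}^{k/(k-2)},\qquad J=\Big\lceil\frac{16R}{\varepsilon\eta}\Big\rceil,\qquad\omega=L\sqrt{J/d}.$$

**Lemma 7** (Parameters)**.** *Each of the following is at most $d^{-c}$:*

$$1/K,\qquad Kq\,\eta^{1-2/k},\qquad K^{2/k}q,\qquad JL/M,\qquad L\omega J/R.$$

**Proof.** Write $\beta=2\bar r$, and note that $Kq=12M/d$. The range of $M$ gives $K\gtrsim d^\delta$ and $\eta\ge d^{-\beta/3+\delta/2}$.

The second quantity is at most $12d^{-\delta(k-2)/(2k)}$. The third equals $(12M/d)^{2/k}q^{1-2/k}$, which is $O\big(d^{-\beta\frac{k-2}k(1-\frac2{3k})}\big)$.

The fourth is $d^{o(1)}R/(\eta M)$. This is at most $d^{-\delta/2+o(1)}$ if $M\le d$, and at most $d^{-2\beta/3+o(1)}$ otherwise. The fifth is $d^{o(1)}q^{1/2}\eta^{-3/2}\le d^{-3\delta/4+o(1)}$. □

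Since $J\ge R$, we also have $L\omega\to0$ and $m^2\le J/d\le\omega^2$.

### A.2. Product tilts

**Definition 8.** A matrix $Z\in\mathbb R^{j\times d}$ is *$x$-regular* if $\|ZZ^\top/d-I\|\le x$ and $\|Z\theta\|\le x\sqrt d$.

A *profile* is a measurable function $g:\mathbb R\to[0,d]$ with $\int g\,d\gamma=1$ and $\int wg(w)\,d\gamma(w)=0$. A *tilt on $Z$* is a function $G(u)=\prod_{i\le j}g_i(\langle u,z_i\rangle)$, where the $z_i$ are the rows of $Z$ and the $g_i$ are profiles. The empty product is allowed.

Let $\mathcal B$ be the set of finite convex combinations of tilts on $\omega$-regular matrices with at most $J$ rows.

**Lemma 9** (Tilts are sub-Gaussian)**.** *There is a constant $C_0$ such that the following holds with $V=C_0L/d$. If $G$ is a tilt on a $2\omega$-regular matrix $Z$ with $j\le2J$ rows, then*

$$\int e^{\langle a,u\rangle}G\,d\pi\le\exp\big(R/2+V\|a\|^2\big)\qquad\text{for all }a\in\mathbb R^d.$$

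**Proof.** First let $W$ have density $g$ with respect to $\gamma$, where $g$ is a profile. Then $\mathbb Ee^{W^2/4}\le\sqrt2\,d\le e^{2L}$. By Jensen's inequality, $\mathbb Ee^{xW^2}\le e^{8Lx}$ for $0\le x\le1/4$. Cauchy–Schwarz and (F3) give

$$\mathbb Ee^{tW+2\omega W^2}\le\exp(CLt^2+16L\omega).\tag{A.3}$$

Write $u=m\theta+\sqrt{1-m^2}\,v$, with $v$ uniform on the unit sphere of $\theta^\perp$. The integrand depends only on the projection of $v$ onto a subspace of $\theta^\perp$ of dimension $j+1$. With $D=d-j-4$, this projection has density $c_{d,j}(1-\|x\|^2)_+^{D/2}$, where $c_{d,j}\le(d/2\pi)^{(j+1)/2}$. This is at most $(d/D)^{(j+1)/2}=e^{O(\omega J)}$ times the density of $\mathcal N(0,I/D)$. At the cost of that factor, we replace the projection by this Gaussian vector.

Now $w=Zu$ has law $\mathcal N(b,Q)$, where

$$b=mZ\theta,\qquad Q=(1-m^2)(ZZ^\top-Z\theta\theta^\top Z^\top)/D.$$

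Regularity gives $\|b\|^2\le4\omega^2R$ and $\|Q-I\|\le2\omega+O(\omega^2)\le3\omega$. We have $Q^{-1}\succeq(1-3\omega)I$ and $\|w-b\|^2\ge(1-\omega)\|w\|^2-\|b\|^2/\omega$. Hence the density of $w$ with respect to $\gamma_j$ is at most

$$\exp\big(3\omega j+2\omega R+2\omega\|w\|^2\big).$$

By Gaussian regression,

$$\langle a,u\rangle=m\langle a,\theta\rangle+\langle t,w-b\rangle+N$$

for some $t\in\mathbb R^j$, where $N$ is a centered Gaussian independent of $w$ and $t^\top Qt+\mathrm{Var}\,N\le\|a\|^2/D$. Thus $\|t\|^2$ and $\mathrm{Var}\,N$ are at most $2\|a\|^2/d$. Also $m\langle a,\theta\rangle\le R/4+\|a\|^2/d$ and $-\langle t,b\rangle\le\|t\|^2+\|b\|^2$.

The integral is therefore at most

$$\exp\big(R/4+O(\omega J)+O(\|a\|^2/d)\big)\prod_{i\le j}\int e^{t_iw+2\omega w^2}g_i(w)\,d\gamma(w).$$

Apply (A.3) to each factor, and use $L\omega J=o(R)$. □

### A.3. Diffuse measures

**Definition 10.** A probability measure $\mu$ on $\mathbb S^{d-1}$ is *diffuse* if

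$$\int e^{\langle a,u\rangle}d\mu\le\exp(4R+V\|a\|^2)\qquad\text{for all }a\in\mathbb R^d.$$

Put $\bar q=6RV=6C_0Lq$, and write $\ell_\mu=\int\ell_u\,d\mu(u)$.

**Lemma 11** (Overlaps)**.** *If $u,u'$ are independent draws from a diffuse $\mu$, then for all $j\ge1$,*

$$\alpha_j:=\mathbb E|\langle u,u'\rangle|^j\le C_1^2(j\bar q)^j.$$

**Proof.** Let $t=\pm1/\bar q$, $p=\lceil R\rceil$ and $\Phi=\mathbb Ee^{t\langle u,u'\rangle}$. Let $U$ be a sum of $p$ further independent draws from $\mu$. Jensen's inequality in $u$, followed by diffuseness, gives

$$\Phi^p\le\mathbb Ee^{t\langle u,U\rangle}\le e^{4R}\,\mathbb Ee^{Vt^2\|U\|^2}.$$

Raise this to the power $p$ and use Jensen's inequality again. With an independent $z\sim\gamma_d$,

$$\Phi^{p^2}\le e^{4pR}\,\mathbb Ee^{pVt^2\|U\|^2}=e^{4pR}\,\mathbb Ee^{t\sqrt{2pV}\langle z,U\rangle}\le e^{8pR}\,\mathbb Ee^{2p^2V^2t^2\|z\|^2}.$$

The number $x=4p^2V^2t^2=p^2/(9R^2)$ is at most $1/2$. So the last expectation equals $(1-x)^{-d/2}\le e^{xd}$. Hence $\Phi\le\exp(8+d/(9R^2))\le e^9$.

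It follows that $\mathbb Ee^{|\langle u,u'\rangle|/\bar q}\le2e^9$, and so $\alpha_j\le2e^9j!\,\bar q^j$. □

**Lemma 12** (Light samples)**.** *If $\mu$ is diffuse, then*

$$\mathbb E_0\big[\ell_\mu^K\,\mathbf 1\{\ell_\mu\le1+\eta\}\big]\le1+CK^2\bar q^k.$$

**Proof.** Expand

$$\Delta:=\ell_\mu-1=\sum_{j\ge k}\zeta_j(y)H_j(z),\qquad H_j(z)=\int h_j(\langle u,z\rangle)\,d\mu(u).$$

The $H_j$ are orthogonal, and $\|H_j\|_2^2=\mathbb E\langle u,u'\rangle^j\le\alpha_j$. The sequence $\alpha_j$ is nonincreasing. By (A.2) and Lemma 11,

$$\mathbb E_0\Delta=0,\qquad\mathbb E_0\Delta^2\le C\bar q^k.\tag{A.4}$$

We next bound the tail of $\Delta$. Fix $y$, and note that $\sum_j\zeta_j(y)^2\le1/\varepsilon$. Let $4k\le b\le e^{-4}/\bar q$.

For $k\le j\le b/2$, fact (F1) gives $\|H_j\|_{b/j}\le C_1(b\bar q)^{j/2}$. By Markov's inequality, $|H_j|\le C_1(e^2b\bar q)^{j/2}$ except with probability $e^{-b}$. These thresholds sum to at most $2C_1e^k(b\bar q)^{k/2}$.

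The remaining terms start at $j_0=\lfloor b/2\rfloor+1\le b$. Their sum has second moment at most $\varepsilon^{-1}C_1^2(b\bar q)^{j_0}$. It therefore exceeds $\varepsilon^{-1/2}C_1(b\bar q)^{k/2}$ in absolute value with probability at most $(b\bar q)^{j_0-k}\le e^{-b}$. Combining the two parts,

$$\mathbb P_0\big(|\Delta|>C_2\varepsilon^{-1/2}(b\bar q)^{k/2}\big)\le be^{-b}\le e^{-b/2}.\tag{A.5}$$

Define $b(x)=(x\sqrt\varepsilon/C_2)^{2/k}/\bar q$. Lemma 7 gives $b(1/K)\ge d^c$ and $b(\eta)\ge8K\eta$. Also $b(\eta)\bar q\to0$, and $b(x)/x$ is decreasing. So for every $x\in[1/K,\eta]$ we have $b(x)\ge8Kx$, and (A.5) yields $\mathbb P_0(\Delta>x)\le e^{-b(x)/2}$. Therefore

$$\mathbb E_0\big[e^{K\Delta}\mathbf 1\{1/K<\Delta\le\eta\}\big]\le\sum_{1\le i\le K\eta}e^{i+1-b(i/K)/2}\le Ke^{-b(1/K)/4}\le\bar q^k.$$

Finally, $\ell_\mu^K\le e^{K\Delta}$. When $\Delta\le1/K$ we have $e^{K\Delta}\le1+K\Delta+K^2\Delta^2$, and this quadratic is positive everywhere. Taking expectations and using (A.4) completes the proof. □

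### A.4. Truncated likelihood ratios

In this subsection and the next, $X_1,\dots,X_n$ are i.i.d. from $\mathbb P_0$, and we consider only states of positive probability. Let $\Lambda_t(s,u)=\mathbb P_u(S_t=s)/\mathbb P_0(S_t=s)$. Then $\Lambda_0=1$ and

$$\Lambda_t(s,u)=\mathbb E_0\big[\Lambda_{t-1}(S_{t-1},u)\,\ell_u(X_t)\mid S_t=s\big].$$

We truncate this recursion. Set $p_0=\nu_{0,s}=1$ and

$$\tilde p_t(s,u)=\mathbb E_0\big[p_{t-1}(S_{t-1},u)\,\ell_u(X_t)\mid S_t=s\big],\qquad p_t(s,u)=\min\{\tilde p_t(s,u),\,e^R\nu_{t,s}(u)\}.$$

Here $\nu_{t,s}\in\mathcal B$ is chosen so that $\int(\tilde p_t(s,\cdot)-e^R\nu_{t,s})_+\,d\pi$ is within $e^{-R}$ of its infimum over $\mathcal B$. All these functions are deterministic, and $p_t\le\Lambda_t$ by induction.

Define the denoised likelihood

$$g_y(w)=\frac{\ell(w,y)-\varepsilon}{1-\varepsilon}.$$

It is a profile, by (A.2) and $\zeta_1\equiv0$. For $H\subseteq[n]$, let $Z_H$ have rows $(z_i)_{i\in H}$, and put $G_H(u)=\prod_{i\in H}g_{y_i}(\langle u,z_i\rangle)$.

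**Lemma 13** (Typical streams)**.** *There is an event $\mathcal T$ with $\mathbb P_0(\mathcal T^c)\le d^{-20J}$ on which the following holds. For all $0\le t<n$ and all $H\subseteq\{t+1,\dots,n\}$ with $|H|\le J$, we have $G_H\in\mathcal B$ and*

$$\int e^{\langle a,u\rangle}p_t(S_t,u)\,G_H(u)\,d\pi\le\exp\big(2R+V\|a\|^2\big)\qquad\text{for all }a\in\mathbb R^d.\tag{A.6}$$

**Proof.** Fix $H$ and a deterministic $\omega$-regular matrix $Z'$ with at most $J$ rows. Apply (F2) with $x=\omega\sqrt d/8=L\sqrt J/8$ to $Z_H$, to $Z_H\theta$, and to the restriction of $Z_H$ to the row space of $Z'$. Except with probability $6e^{-JL^2/128}$, the matrix $Z_H$ is $\omega$-regular and

$$\|Z'Z_H^\top\|\le\sqrt{2d}\,(2\sqrt J+x)\le\omega d.$$

In that case, stacking $Z'$ on $Z_H$ gives a $2\omega$-regular matrix.

Fix a representation of each $\nu_{t,s}$ as a mixture of tilts. Call a component of $\nu_{t,S_t}$ *bad* if its matrix, stacked on $Z_H$, is not $2\omega$-regular. The state $S_t$ is independent of $Z_H$. By Markov's inequality, the bad components have total weight at most $d^{-2J}$, except with probability $6d^{2J}e^{-JL^2/128}$.

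Let $\mathcal T$ be the event that this weight bound and the $\omega$-regularity of $Z_H$ hold for all pairs $(t,H)$. There are at most $(n+1)^{J+1}=e^{O(JL)}$ pairs, so $\mathbb P_0(\mathcal T^c)\le d^{-20J}$.

On $\mathcal T$, apply Lemma 9 to the product of each good component with $G_H$. The product of a bad component with $G_H$ is at most $d^{2J}$. The bad components thus contribute a function bounded by one, to which Lemma 9 applies with $j=0$. Since $p_t\le e^R\nu_{t,S_t}$, the integral in (A.6) is at most $2\exp(3R/2+V\|a\|^2)$. □

### A.5. The backward scan

**Proposition 14** (Truncation loses little mass)**.** *For every $1\le T\le n$,*

$$\mathbb E_0\int\big(\tilde p_T(S_T,u)-p_T(S_T,u)\big)\,d\pi\le3e^{-R}.$$

**Proof.** *Step 1: duality.* For $0\le\psi\le1$, put $\|\psi\|_{\mathcal B}=\sup_{\nu\in\mathcal B}\int\psi\nu\,d\pi$. The set of such $\psi$ is convex and weak-$*$ compact in $L^\infty(\pi)$, and $\mathcal B\subset L^1(\pi)$ is convex. The function $\int\psi\,(\tilde p_T(s,\cdot)-e^R\nu)\,d\pi$ is affine and continuous in each of $\psi$ and $\nu$. By Sion's minimax theorem [19],

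$$\inf_{\nu\in\mathcal B}\int\big(\tilde p_T(s,\cdot)-e^R\nu\big)_+d\pi=\max_{0\le\psi\le1}\Big\{\int\psi\,\tilde p_T(s,\cdot)\,d\pi-e^R\|\psi\|_{\mathcal B}\Big\}.$$

Choose a maximizer $\psi_s$ for each state $s$, and write $\psi=\psi_{S_T}$. It suffices to prove

$$\mathbb E_0\int\psi\,\tilde p_T(S_T,\cdot)\,d\pi\le e^R\,\mathbb E_0\|\psi\|_{\mathcal B}+2e^{-R}.\tag{A.7}$$

*Step 2: the scan.* Start with $H_T=\emptyset$ and let $t=T,T-1,\dots$. Given $H_t\subseteq\{t+1,\dots,T\}$, define

$$B_t=\int p_{t-1}(S_{t-1},u)\,\psi\,G_{H_t}\,d\pi,\qquad A_t=\int p_{t-1}(S_{t-1},u)\,\ell_u(X_t)\,\psi\,G_{H_t}\,d\pi.$$

The left side of (A.7) equals $\mathbb E_0A_T$. When $B_t>0$, let $\mu_t$ have density $p_{t-1}(S_{t-1},\cdot)\,\psi\,G_{H_t}/B_t$ with respect to $\pi$. Then $A_t=B_t\,\ell_{\mu_t}(X_t)$.

Stop and set $\tau=t$ if any of the following holds:

- (a) $B_t=0$, or $\mu_t$ is not diffuse;
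- (b) $|H_t|=J$;
- (c) $t=1$.

Otherwise put $\lambda_t=\ell_{\mu_t}(X_t)$. If $\lambda_t\le1+\eta$, call $t$ *light*, and set $H_{t-1}=H_t$ and $\rho_t=\lambda_t$. If $\lambda_t>1+\eta$, call $t$ *heavy*, and set

$$H_{t-1}=H_t\cup\{t\},\qquad\rho_t=\frac{(1-\varepsilon)\lambda_t}{\lambda_t-\varepsilon}\le\frac1{1+\varepsilon\eta/2}\le e^{-\varepsilon\eta/4}.$$

Since $\int g_{y_t}(\langle u,z_t\rangle)\,d\mu_t=(\lambda_t-\varepsilon)/(1-\varepsilon)$, in both cases

$$A_t=\rho_t\int p_{t-1}(S_{t-1},u)\,\psi\,G_{H_{t-1}}\,d\pi.\tag{A.8}$$

Let $\mathcal F_t=\sigma(S_{t-1},X_t,\dots,X_T)$, which grows as $t$ decreases. It determines $\psi$ and the event $\{\tau<t\}$. On that event it also determines $H_{t-1}$ and $\rho_t,\dots,\rho_T$.

The samples $X_t,\dots,X_T$ are independent of $(S_{t-2},X_{t-1})$. Hence, for $t\ge2$,

$$\mathbb E_0\big[p_{t-2}(S_{t-2},u)\,\ell_u(X_{t-1})\mid\mathcal F_t\big]=\tilde p_{t-1}(S_{t-1},u)\ge p_{t-1}(S_{t-1},u).$$

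With (A.8), this gives $A_t\le\rho_t\,\mathbb E_0[A_{t-1}\mid\mathcal F_t]$ on $\{\tau<t\}$. Let $\Pi$ be the product of $\rho_t$ over the light times. Iterating from $t=T$ downwards, and using $A_\tau\le B_\tau/\varepsilon$, we get

$$\mathbb E_0A_T\le\mathbb E_0\Big[A_\tau\prod_{t=\tau+1}^T\rho_t\Big]\le\mathbb E_0\Big[\varepsilon^{-1}\,\Pi\,B_\tau\,e^{-\varepsilon\eta|H_\tau|/4}\Big].\tag{A.9}$$

*Step 3: the light product.* Fix a deterministic triple $(s,t_0,H)$, where $s$ is a state, $1\le t_0\le T$, and $H\subseteq\{t_0+1,\dots,T\}$ has at most $J$ elements. For $t\in(t_0,T]\setminus H$, let $\mu'_t$ be the probability measure proportional to

$$p_{t-1}(S_{t-1},\cdot)\,\psi_s\,G_{H\cap(t,T]}\,d\pi.$$

Set $\rho'_t=\ell_{\mu'_t}(X_t)\mathbf 1\{\ell_{\mu'_t}(X_t)\le1+\eta\}$ if $\mu'_t$ is defined and diffuse. Set $\rho'_t=0$ otherwise.

The measure $\mu'_t$ and the variables $\rho'_i$ with $i<t$ depend only on $X_1,\dots,X_{t-1}$ and $(X_i)_{i\in H}$. They are therefore independent of $X_t$. Integrating out the samples in decreasing order of $t$, Lemma 12 gives

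$$\mathbb E_0\prod_t(\rho'_t)^K\le\exp(CnK^2\bar q^k).$$

When $(S_T,\tau,H_\tau)=(s,t_0,H)$, we have $\Pi=\prod_t\rho'_t$. Summing over all triples,

$$\mathbb E_0\Pi^K\le2^M(n+1)^{J+1}\exp(CnK^2\bar q^k)\le e^{3M}=e^{KR/4}.\tag{A.10}$$

The second inequality uses $JL=o(M)$. It also uses $CnK^2\bar q^k\le M$, which follows from (A.1) when $c$ is small enough.

*Step 4: the stopping cases.* Let $\mathcal E=\mathcal T\cap\{\Pi\le e^{R/2}\}$. On $\mathcal E$ we have $\varepsilon^{-1}\Pi\le e^R$, and (A.6) applies with $t=\tau-1$ and $H=H_\tau$.

- In case (a), comparing (A.6) with Definition 10 gives $B_\tau\le e^{-2R}$.
- In case (b), taking $a=0$ in (A.6) gives $B_\tau\le e^{2R}$, while $e^{-\varepsilon\eta J/4}\le e^{-4R}$.
- In case (c), $B_1=\int\psi\,G_{H_1}\,d\pi\le\|\psi\|_{\mathcal B}$, because $G_{H_1}\in\mathcal B$.

So on $\mathcal E$, the last integrand in (A.9) is at most $e^R\|\psi\|_{\mathcal B}+e^{-R}$.

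It remains to treat $\mathcal E^c$. By Lemma 13 and (A.10),

$$\mathbb P_0(\mathcal E^c)\le d^{-20J}+e^{-3M}\le2d^{-20J}.$$

We always have $B_\tau\le e^Rd^{2J}$, and $\|\Pi\|_2\le\|\Pi\|_K\le e^{R/4}$. By Cauchy–Schwarz and $J\ge R$, the event $\mathcal E^c$ contributes at most $\sqrt2\,\varepsilon^{-1}e^{5R/4}d^{-8J}\le e^{-R}$. This proves (A.7). □

### A.6. Proof of Theorem 4

Since $\mathbb E_0\ell_u=1$, we have $\mathbb E_0\tilde p_t(S_t,u)=\mathbb E_0p_{t-1}(S_{t-1},u)$. Summing Proposition 14 over $T$ therefore gives

$$\mathbb E_0\int\big(\Lambda_n(S_n,u)-p_n(S_n,u)\big)\,d\pi\le3ne^{-R}.\tag{A.11}$$

Fix a final state $s$, with outputs $\hat u$ and $\hat f$. Let $\bar f=\int f^\star d\gamma$. Choose a unit vector $\phi\in L^2(\gamma_d)$ of which $\hat f-\bar f$ is a multiple. Then

$$\|\hat f-f_u\|^2\ge\mathrm{Var}_\gamma(f^\star)-\langle\phi,f_u-\bar f\rangle^2.$$

Both conclusions of the theorem thus hold unless $u$ lies in one of the four sets

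$$\{u:\pm\langle\hat u,u\rangle>C_3\bar q^{1/2}\},\qquad\{u:\pm\langle\phi,f_u-\bar f\rangle>C_3\bar q^{k/2}\}.$$

Suppose that one of these sets $E$ satisfies $\int_Ep_n(s,u)\,d\pi\ge e^{-2R}$. Let $\mu$ be the normalized restriction of $p_n(s,\cdot)\,d\pi$ to $E$. Its density is at most $e^{3R}\nu_{n,s}$, so it is diffuse by Lemma 9.

The $j$-th Hermite coefficient of $f^\star$ equals $\mathbb E[y\zeta_j(y)]$ in the original model, so it vanishes for $1\le j<k$. Lemma 11 then gives

$$\Big\|\int u\,d\mu\Big\|^2\le\alpha_1\le C\bar q,\qquad\Big\|\int(f_u-\bar f)\,d\mu\Big\|^2\le\mathrm{Var}_\gamma(f^\star)\,\alpha_k\le C\bar q^k.$$

For large $C_3$, this contradicts the definition of $E$.

Each of the four sets therefore has mass less than $e^{-2R}$ under $p_n(s,\cdot)\,d\pi$. By (A.11), the conclusions fail with probability at most $4e^{-2R}+3ne^{-R}$ in the modified model. Returning to the original model adds at most $2d^{-2}$. The total is less than $1/d$. □

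## Appendix B. Proof of the Upper Bound

Let $\mathbf H_k(z)$ be the symmetric Hermite tensor defined by $\langle\mathbf H_k(z),v^{\otimes k}\rangle=h_k(\langle v,z\rangle)$ for unit vectors $v$. It satisfies $\mathbb E\langle\mathbf H_k(z),A\rangle^2\le\|A\|_F^2$ for every tensor $A$. Put $T(y)=\mathrm{sign}\,\zeta_k(y)$ and $\lambda=\mathbb E|\zeta_k(y)|>0$. Then

$$\mathbb E[T(y)\mathbf H_k(z)]=\lambda u^{\otimes k}.$$

**The algorithm.** Use the seed to draw the orthogonal projection $P$ onto a uniformly random $p$-dimensional subspace. Set

$$B=\lceil L^6d^2q^{2-k}/p\rceil,\qquad a_i=\min\big\{2^im,\ \tfrac15\sqrt{p/d}\big\},\qquad v_0=\theta.$$

Since $p\ge25dq$, we have $a_0=m$. In round $i=0,\dots,\lceil\log_2d\rceil$, define a tensor of order $k-1$ and unit Frobenius norm by

$$A_i=\begin{cases}v_i^{\otimes(k-1)}&\text{if }a_i\ge d^{-1/4},\\ v_i\otimes(I_d/\sqrt d)^{\otimes(k-2)/2}&\text{if }a_i<d^{-1/4}\text{ and }k\text{ is even},\\ (I_d/\sqrt d)^{\otimes(k-1)/2}&\text{if }a_i<d^{-1/4}\text{ and }k\text{ is odd}.\end{cases}$$

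Average the vector $T(y)\,P\,\mathbf H_k(z)[A_i]$ over $B$ fresh samples. Let $v_{i+1}$ be the normalized average, and output the last iterate.

**Proof of Theorem 5.** The learner uses $O(BL)$ samples, as claimed. It stores the previous sum and the current running sum, each in $p$ coordinates. Round each coordinate of each summand to a multiple of $d^{-C}$. For large $C$, Markov's inequality shows that all stored numbers are at most $d^C$ in absolute value with probability $1-o(1)$. The learner gives up otherwise. Hence $O(p\log d)$ bits suffice.

With probability $1-o(1)$, the number $s=\|Pu\|$ satisfies $s^2=(1+o(1))p/d$. Condition on such a $P$, and let $e=Pu/s$. We prove by induction that $|\langle v_i,u\rangle|\ge a_i$, which holds for $i=0$.

Since $a_i\ge m$, we have $q\le2\max\{a_i^2,d^{-1/2}\}$. In all three cases the induction hypothesis gives

$$|\langle A_i,u^{\otimes(k-1)}\rangle|\ge a_i(q/2)^{(k-2)/2}.$$

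The average in round $i$ equals $\lambda s\langle A_i,u^{\otimes(k-1)}\rangle e+N$, where $N$ is the error. Conditionally on earlier rounds, Chebyshev's inequality gives

$$|\langle N,e\rangle|\le2L/\sqrt B,\qquad\|N\|\le2L\sqrt{p/B}$$

with probability at least $1-2L^{-2}$. The factors of two absorb the rounding.

Let $x$ be the norm of the mean divided by $2L\sqrt{p/B}$. The choice of $B$ gives $x\ge La_i/s$. Since $a_i\ge m\gtrsim d^{-1/2}$, we also have $x\ge2/\sqrt p$. Therefore

$$|\langle v_{i+1},u\rangle|=s\,|\langle v_{i+1},e\rangle|\ge s\,\frac{x-p^{-1/2}}{x+1}\ge\tfrac14\min\{La_i,s\}\ge a_{i+1}.\tag{B.1}$$

All rounds succeed with probability $1-O(1/L)$. In the last round $a_i=\frac15\sqrt{p/d}$, so $x\ge L/6$. The first inequality in (B.1) then gives $|\langle\hat u,u\rangle|\ge(1-o(1))s$, and hence $\langle\hat u,u\rangle^2\ge(1-o(1))\,p/d$. □
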